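# Coded Computing of Arbitrary Smooth Functions at High Precision: The Optimal Storage for Separately Encoded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computing gives each of $N$ servers a short share of the input, so that a desired function can be recovered from the answers of any $R$ servers. Approximate MatDot codes suggested that approximation over the reals can lower the recovery threshold $R$, but Wang, Jia and Jafar found that the gain disappears once shares are measured in digits. We show that, beyond matrix multiplication, approximation does pay under this accounting, and we determine by how much in the limit of high precision.

A $b$-bit real number can be split into shares of $(H_R/R)b+O(1)$ bits, where $H_R=1+\frac12+\cdots+\frac1R$. Every function with $R$ bounded continuous derivatives, of any number of inputs so encoded, is then recovered with error $O(2^{-b})$ from any $R$ servers. The function is chosen after encoding, and each server evaluates it once. It need not be a polynomial, a sum or a batch.

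We prove that $H_R/R$ is exactly optimal among all such universal schemes, linear or not, provided that $N\ge 2R$, the input is divided evenly among at least $R$ sources that encode separately, and the download is sublinear in the number of inputs. Under the last two conditions, storing a fraction $1/p$ of the digits requires $R\ge p\ln(p/4)$ even without stragglers, so the optimal threshold is $(1+o(1))p\ln p$. A second code stores a fraction $O(\log R/R)$ and has a total download asymptotically below $1.39$ times the output length. Neither code reduces computation.

## I. Introduction

Coded computing protects a distributed computation against stragglers by coding its inputs. Its central tradeoff is between the upload/storage per server and the *recovery threshold* $R$, the number of answers that the user must collect. Replication has $R=1$ but stores the whole input at every server. If each server stores a fraction $1/p$, then MDS codes compute linear functions with $R=p$, and MatDot codes compute matrix products with $R=2p-1$ [1], [2]. Lagrange codes evaluate a polynomial of degree $d$ on a batch of $p$ inputs with $R=d(p-1)+1$ [3].

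Less is known beyond polynomials. Gradient coding [4] handles sums of arbitrary functions by replicating each sample $N-R+1$ times, which approaches full replication as $N$ grows with $R$ fixed. Berrut coding [5] and general coded computing [6] handle batches of evaluations of a smooth function, but their error guarantees decay only polynomially in the number of servers. For example, the mean squared error bound in [6] is $O(S^3/N^3)$ with $S$ stragglers. More precision then calls for more servers.

Jeong et al. [7] asked whether approximation can give nonlinear computations an analog of MDS codes. Their Approximate MatDot (AMD) codes reach $R=p$. Wang, Jia and Jafar [8] then counted digits rather than matrix entries, using a Generalized Degrees of Freedom (GDoF) framework, and found that AMD codes store as much as replication. They left open whether signal levels, which they call the power dimension, can yield a gain that survives this accounting.

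We show that they can. One code, applied to each real number separately, serves all sufficiently smooth functions of the entire input with $R\approx p\ln p$. Examples include the inverse of a well-conditioned matrix, a determinant, and any fixed number of gradient steps on a smooth loss. We know of no earlier code that stores less than replication, tolerates any number of stragglers, and has a threshold independent of both the function and the precision. We also prove a matching converse for separately encoded sources and sublinear download. It allows arbitrary encoding maps, server computations and decoders.

Several ingredients are borrowed. Digits were used in coded matrix multiplication to trade precision for threshold [9] and to deliver successive resolutions [10]. Evaluating a block of digits as a polynomial is the Toom–Cook idea, and blocks that lengthen with depth appear in the bit-burst algorithm. Both are described in [11], as is the residue arithmetic of our second code. Table methods such as [12] use the fact that low-order digits enter a smooth function almost linearly. The cost $1/r$ of a layer recoverable from $r$ shares, and the entropy argument behind it, come from multilevel diversity coding [13], [14]. Our converse combines that argument with the cube method of multiparty communication complexity [15].

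*Notation:* $[m:n]=\{m,\ldots,n\}$, $[n]=[1:n]$ and $y^+=\max(y,0)$. Logarithms written $\log$ are binary. $H(\cdot)$ is entropy and $H_R$ is the harmonic number. The vector $(\mathbf x)^m=\lfloor 2^m\mathbf x\rfloor$ holds the leading $m$ bits of every entry of $\mathbf x$. We write $\mathsf e(y)=\exp(\sqrt{-1}\,y)$. In estimates as $b\to\infty$, implied constants may depend on all fixed parameters, but not on the input or on the member of the function class.

## II. Preliminaries

### A. AMD Codes and Their Precision [7], [8]

In a MatDot code, Server $i$ multiplies $\sum_{j=1}^p\alpha_i^{j-1}\mathbf U_j$ by $\sum_{j=1}^p\alpha_i^{p-j}\mathbf V_j$. The result is a polynomial of degree $2p-2$ in $\alpha_i$ whose middle coefficient is $\mathbf{UV}$. Working in base $B$, AMD codes take $\alpha_i=\Theta(B^{-\delta})$, which makes the terms of degree at least $p$ negligible. However, the desired coefficient is attenuated by $B^{-(p-1)\delta}$. The analysis in [8] concludes that $\nu$ output digits cost $p\nu$ digits per uploaded entry.

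Our code also pushes high-degree terms below the noise level. The user, however, needs a *value* of the polynomial, and that value is not attenuated.

### B. Two Inequalities

*Cube inequality* (see [15]). Let $z_1,\ldots,z_d$ be independent finite-valued random variables, and let $z_j^0,z_j^1$ be independent copies of $z_j$. Let $\phi$ be a real function of $z$. Suppose that $|\chi_j(z)|\le1$ and that $\chi_j$ does not depend on $z_j$. One application of Cauchy–Schwarz per variable gives

$$\Big|\mathbb E\,\mathsf e(\phi(z))\prod_{j=1}^d\chi_j(z)\Big|^{2^d}\le \mathbb E\,\mathsf e\Big(\sum_{\omega\in\{0,1\}^d}(-1)^{|\omega|}\phi(z_1^{\omega_1},\ldots,z_d^{\omega_d})\Big).\tag{1}$$

*Han's inequality* [16]. For finite-valued random variables $(F_i)_{i\in J}$ and $W$,

$$\sum_{i\in J}H(F_{J\setminus\{i\}}\mid W)\ge(|J|-1)H(F_J\mid W).\tag{2}$$

## III. The Price of Precision for Smooth Functions

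### A. GDoF Framework

As in [8], we normalize costs by the precision and let the precision grow. We measure it in bits, so $\nu$ digits in base $B$ amount to $b=\nu\log B$.

The input is $\mathbf x=(\mathbf x_1,\ldots,\mathbf x_d)\in[0,1)^n$, where $n=dK$ and Source $j$ holds $\mathbf x_j\in[0,1)^K$. A *scheme* for a class $\mathcal C$ of real functions specifies the following for every sufficiently large integer $b$.

1. Source $j$ sends Server $i$ a share $F_{ij}$. This is an arbitrary function of $\mathbf x_j$ with at most $M_b$ values.
2. A function $f\in\mathcal C$ is announced. Server $i$ returns $Y_i$, an arbitrary function of $f$ and $F_{i1},\ldots,F_{id}$. For each $f$ it has at most $Q_b$ values.
3. From $f$ and the answers of any $R$ servers, the user forms an estimate $\hat f$ with $|\hat f-f(\mathbf x)|\le C2^{-b}$. The constant $C$ is independent of $b$, $f$, $\mathbf x$ and the responding set.

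The storage and download costs per server are

$$s=\limsup_{b\to\infty}\frac{\log M_b}{Kb},\qquad D=\limsup_{b\to\infty}\frac{\log Q_b}{b}.$$

A scheme is *entrywise* if it encodes every entry of $\mathbf x$ separately. Such a scheme fits any division of the input into sources.

The download must be limited, since otherwise the user could fetch an MDS-coded copy of the input. For fixed $d,N,R$, call $s$ *achievable* if, for infinitely many $K$, there is a scheme with storage cost at most $s$ and download cost $D_K$, where $D_K/K\to0$. Let $s^*$ be the infimum of the achievable values.

We consider two classes.

- $\mathcal C^R$ consists of the functions on $[0,2]^n$ whose partial derivatives of orders $0,\ldots,R$ are continuous and bounded by $1$.
- $\mathcal P_d$ consists of the polynomials of degree at most $d$ with coefficients in $[-1,1]$.

### B. Main Results

**Theorem 1.** *Consider the class $\mathcal C^R$ and any $N\ge R$.*

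*(Achievability) For every $n$, there is an entrywise scheme whose shares have $(H_R/R)b+O(1)$ bits per entry. Each server evaluates $f$ once and returns $b+O(1)$ bits. The user takes a linear combination of the answers, with coefficients independent of $f$ and $\mathbf x$.*

*(Converse) Suppose that there are $d\ge R$ sources. If $N\ge2R$, then*

$$s^*=\frac{H_R}{R}.$$

*For every $N\ge R$, we have $Rs^*\ge\ln\frac1{4s^*}$.*

Thus storage $1/p$ is achievable whenever $R\ge pH_R$. With $d\ge R$ sources, this condition is necessary if $N\ge2R$, and $R\ge p\ln(p/4)$ is necessary for every $N$.

The same proofs settle the case of bounded degree. Call $0=t_0\le t_1\le\cdots\le t_R=1$ a *$d$-profile* if

$$t_{r_1}+\cdots+t_{r_d}\ge1\quad\text{for all integers }r_j\ge0\text{ with }r_1+\cdots+r_d=R.\tag{3}$$

Its cost is

$$\operatorname{cost}(t)=\sum_{r=1}^R\frac{t_r-t_{r-1}}r=\frac1R+\sum_{r=1}^{R-1}\frac{t_r}{r(r+1)}.\tag{4}$$

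Let $\sigma(d,R)$ be the least cost of a $d$-profile. This linear program has a rational minimizer.

**Theorem 2.** *For the class $\mathcal P_d$ and any $N\ge R$, an entrywise scheme achieves storage cost $\sigma(d,R)$ with $D\le1$. With $d$ sources and $N\ge R+\min(d,R)$, we have $s^*=\sigma(d,R)$.*

The answers can also be made short.

**Theorem 3.** *Let $N\ge R$, let $\rho$ be real with $1\le\rho<R$, and let $\varepsilon>0$. For every $n$, there is an entrywise scheme for $\mathcal C^R$ with*

$$s\le\frac{1+\ln\rho}{\rho}+\varepsilon,\qquad D\le\frac1\rho\ln\frac R{R-\rho}+\varepsilon.$$

Taking $\rho=R-1$ makes both costs at most $(1+o(1))\ln R/R$ as $R\to\infty$. Taking $\rho=R/2$ brings the total download $RD$ below $1.39$, since $2\ln2<1.39$.

### C. Achievability in Theorems 1 and 2

*Encoding.* Fix a rational profile $t$. Choose a positive integer $\nu$ such that $\nu(t_r-t_{r-1})/r$ is an integer for every $r\in[R]$. Put $B=2^{\lceil b/\nu\rceil}$, so that $B^{-\nu}\le2^{-b}$.

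Let $a_1,\ldots,a_\nu$ be the leading base-$B$ digits of an entry $x$. *Layer $r$* consists of positions $\nu t_{r-1}+1,\ldots,\nu t_r$. Cut it into blocks of $r$ consecutive positions. For a block of layer $r$ that starts at position $v$, define

$$P_v(z)=a_v+a_{v+1}z+\cdots+a_{v+r-1}z^{r-1}.$$

Server $i$ stores the integer $P_v(i)$ for each block. Each such integer lies in $[0,RN^{R-1}B)$, and there are $\nu\operatorname{cost}(t)$ blocks. The share therefore has $\operatorname{cost}(t)\,b+O(1)$ bits.

Summing over the blocks, define

$$x(z)=\sum_vB^{-v}P_v(z)=\sum_{r=0}^{R-1}\xi_rz^r.$$

Server $i$ can compute $x(i)$ exactly, while $x(1/B)$ is $x$ truncated to $\nu$ digits. Only layers $r+1,\ldots,R$ contribute to $\xi_r$, so

$$0\le\xi_r\le\sum_{v>\nu t_r}(B-1)B^{-v}=B^{-\nu t_r}.\tag{5}$$

*Answers and decoding.* Encoding every entry gives a curve $\mathbf x(z)$. Let $g(z)=f(\mathbf x(z))$. Server $i$ returns $g(i)$ rounded to a multiple of $2^{-b}$. Given a responding set $S$, the user interpolates at $1/B$:

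$$\hat f=\sum_{i\in S}\ell_iY_i,\qquad \ell_i=\prod_{l\in S\setminus\{i\}}\frac{1/B-l}{i-l}.$$

Since $|\ell_i|\le N^{R-1}$, rounding contributes an error of $O(2^{-b})$. Also $g(1/B)=f(\mathbf x)+O(2^{-b})$. It remains to show that

$$g(1/B)-\sum_{i\in S}\ell_ig(i)=O(B^{-\nu}).\tag{6}$$

*Smooth functions.* Take $t_r=r/R$, which has cost $H_R/R$, and put $\Delta=B^{-\nu/R}$. By (5), $\xi_r\le\Delta^r$. For $z\in[0,N]$ and large $b$, it follows that $\mathbf x(z)\in[0,2]^n$ and that the $m$th derivative of $\mathbf x(z)$ is $O(\Delta^m)$.

By the chain rule, each term of $g^{(R)}$ is a bounded partial derivative of $f$ times derivatives of entries of $\mathbf x(z)$ whose orders sum to $R$. Hence $g^{(R)}=O(\Delta^R)=O(B^{-\nu})$ on $[0,N]$. The Lagrange remainder formula bounds the absolute value of the left side of (6) by $N^R\max|g^{(R)}|/R!$. This proves (6).

*Polynomials.* Take an optimal rational $d$-profile. For $m\ge R$, the coefficient of $z^m$ in $g$ is a bounded linear combination of $O(1)$ products $\xi_{r_1}\cdots\xi_{r_q}$. Here $q\le d$, $\sum_j r_j=m$, and the factors may belong to different entries. By (5), (3) and the monotonicity of $t$, each product is at most $B^{-\nu}$. So on $[0,N]$, the function $g$ is within $O(B^{-\nu})$ of a polynomial of degree less than $R$. Interpolation is exact for that polynomial, which proves (6).

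In both cases $g(i)=O(1)$, so each answer has $b+O(1)$ bits. ∎

### D. Dimensional Analysis: $s^*\ge H_R/R$

In the code above, any $r$ servers together know the leading fraction $t_r$ of the digits. The next lemma extracts such depths from an arbitrary scheme. Informally, $T_j(S)$ is the fraction of the leading digits of Source $j$ that the servers in $S$ know. The proof is in Section VII.

**Lemma 1.** *Let $N\ge R$, and let $s$ be achievable with $d$ sources for $\mathcal P_d$ or for $\mathcal C^R$. Then there are nondecreasing set functions $T_1,\ldots,T_d:2^{[N]}\to[0,1]$ with the following properties.*

*(a) $T_j(\emptyset)=0$ and $T_j(\{i\})\le s$ for all $i,j$.*

*(b) $\sum_jT_j(S_j)\ge1$ whenever $S_1,\ldots,S_d$ are disjoint and $\sum_j|S_j|=R$.*

*(c) For $r\in[0:N-1]$, let $\tau_r$ be the average of $\min_{i\in J}T_j(J\setminus\{i\})$ over all $j\in[d]$ and all $J\subseteq[N]$ of size $r+1$. Then*

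$$s\ge\frac1R+\sum_{r=1}^{R-1}\frac{\tau_r}{r(r+1)}.\tag{7}$$

The minimum in (c) cannot decrease when $J$ grows. Hence $0=\tau_0\le\tau_1\le\cdots$.

*The case $N\ge R+\min(d,R)$.* Let $r_1+\cdots+r_d=R$. For the indices with $r_j>0$, choose uniformly random disjoint sets $J_j$ of sizes $r_j+1$. The assumption on $N$ leaves room for them. Independently assign the indices to the sources by a uniformly random permutation.

Delete from each $J_j$ a server attaining the minimum in (c) for its source, and give the other sources the empty set. Applying (b) and taking expectations gives $\sum_j\tau_{r_j}\ge1$. In particular $\tau_R=1$. Thus $(\tau_0,\ldots,\tau_R)$ is a $d$-profile, and (7) gives $s\ge\sigma(d,R)$.

This proves the converse in Theorem 2. The exact converse in Theorem 1 follows from the next lemma, which is a fractional form of the perfect packing phenomenon in bin packing [17].

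**Lemma 2.** *If $d\ge R$, then $\sigma(d,R)=H_R/R$.*

*Proof.* The profile $t_r=r/R$ has cost $H_R/R$. By (4), it suffices to show that every $d$-profile satisfies

$$\sum_{r=1}^{R-1}c_r(t_r-r/R)\ge0\quad\text{whenever }c_1\ge\cdots\ge c_{R-1}\ge0.\tag{8}$$

The case $c=0$ is trivial. Otherwise, we induct on the largest $m$ with $c_m>0$.

Put $q=\lceil R/m\rceil$, so that $2\le q\le d$, and put $y=qm-R\in[0:m-1]$. Choose $(y_1,\ldots,y_q)$ uniformly among the nonnegative integer vectors with sum $y$. The numbers $r_j=m-y_j$ lie in $[m]$, sum to $R$, and have a common distribution $\mu$. Padding with zeros and averaging (3) gives

$$\sum_r\mu_r(t_r-r/R)\ge0.$$

For $k\in[0:y]$, the probability that $y_1=k$ is proportional to $\binom{y-k+q-2}{q-2}$, which is nonincreasing in $k$. So $\mu$ is nondecreasing on $[m]$, and $\mu_m>0$.

The sequence $c'=c-(c_m/\mu_m)\mu$ is therefore nonincreasing on $[m]$ and vanishes from $m$ onward. In particular it is nonnegative, and it satisfies (8) by induction. Adding back the multiple of $\mu$ proves (8) for $c$. ∎

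*The case of arbitrary $N\ge R$, with $d\ge R$.* Fix $r\in[R-1]$. Split a uniformly random set of $R$ servers at random into $q=\lceil R/(r+1)\rceil$ nonempty groups of fixed sizes at most $r+1$. Assign distinct random sources to the groups: one to each singleton, and two to each larger group. This uses at most $R\le d$ sources.

In a larger group $J$, give the first source its minimizing set $J\setminus\{i\}$, and give the second source $\{i\}$. Give each singleton to its source, and give unused sources the empty set. By (a) and (b), taking expectations yields $q(\tau_r+s)\ge1$. Since $q\le(R+r)/(r+1)$,

$$\tau_r\ge\frac{r+1}{R+r}-s.$$

Fix $a\in[R]$. In (7), use this bound for $r\ge a$ and use $\tau_r\ge0$ for $r<a$. Comparison with an integral gives

$$s\ge\frac1R+\sum_{r=a}^{R-1}\frac1{r(R+r)}-\frac sa\ge\frac1R\Big(1+\ln\frac R{2a}\Big)-\frac sa.$$

This inequality passes to the infimum $s^*$. We have $1/R\le s^*\le1$, so $a=\lceil Rs^*\rceil$ lies in $[R]$ and satisfies $Rs^*\le a\le2Rs^*$. Substituting it gives $Rs^*\ge\ln(1/(4s^*))$. This completes the proof of Theorem 1. ∎

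### E. Short Answers: Proof of Theorem 3

*Encoding.* Fix $\eta>0$ with $(1+\eta)\rho<R$. Put

$$L=\Big\lceil\frac{\ln\rho}{\ln(1+\eta)}\Big\rceil,\qquad u_l=\big\lceil(1+\eta)^lb/\rho\big\rceil\quad(l\in[0:L]).$$

Then $u_L\ge b$. Write each entry as

$$x=x^\circ+\sum_{l=0}^{L-1}2^{-u_{l+1}}X_l+O(2^{-b}),$$

where $x^\circ$ is $x$ truncated to $u_0$ bits and $X_l$ is the integer formed by bits $u_l+1,\ldots,u_{l+1}$. Thus $X_l<2^{u_{l+1}-u_l}\le2^{\eta u_l+1}$.

By Bertrand's postulate, there are distinct primes $q_1,\ldots,q_N$ with $\log q_i=\eta b/\rho+\sqrt b+O(1)$. Server $i$ stores $x^\circ$ and every $X_l\bmod q_i$. The storage cost is $(1+L\eta)/\rho$.

*Expansion.* Expand $f$ about $\mathbf x^\circ$ to order $R-1$. The remainder is $O(2^{-Ru_0})=O(2^{-b})$. Hence

$$f(\mathbf x)=\sum_\Pi\gamma_\Pi\,\Pi+O(2^{-b}),$$

where $\Pi$ ranges over $O(1)$ monomials in the integers $X_l$ of all entries. The coefficients $\gamma_\Pi$ are determined by $f$ and $\mathbf x^\circ$, so every server knows them.

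Let $u(\Pi)$ be the sum of $u_l$ over the factors of $\Pi$, with multiplicity. Then $\Pi=O(2^{\eta u(\Pi)})$, and both $\gamma_\Pi$ and $\gamma_\Pi\Pi$ are $O(2^{-u(\Pi)})$. After dividing $f$ by a fixed constant, we may assume that $|\gamma_\Pi|<2^{-u(\Pi)}$.

Discard the terms with $u(\Pi)\ge b$. In the others, it suffices to retain $(1+\eta)b$ bits of $|\gamma_\Pi|$. Both operations cause an error of $O(2^{-b})$.

*Answers and decoding.* Put

$$v_k=\Big\lceil\frac{Rb}\rho\big(1-(1+\eta)^{-k}\big)\Big\rceil,\qquad L'=\Big\lceil\frac1{\ln(1+\eta)}\ln\frac R{R-(1+\eta)\rho}\Big\rceil.$$

Then $v_0=0$, $v_{L'}\ge(1+\eta)b$, and $(1+\eta)v_{k+1}-v_k=\eta Rb/\rho+O(1)$.

For $k\in[0:L'-1]$, let $\gamma_{\Pi,k}$ be the integer formed by bits $v_k+1,\ldots,v_{k+1}$ of $|\gamma_\Pi|$, taken with the sign of $\gamma_\Pi$. It vanishes unless $u(\Pi)<v_{k+1}$. Summing over the retained monomials, the integer $Z_k=\sum_\Pi\gamma_{\Pi,k}\Pi$ therefore satisfies

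$$|Z_k|=O\big(2^{v_{k+1}-v_k+\eta v_{k+1}}\big)=O\big(2^{\eta Rb/\rho}\big).$$

Server $i$ computes and returns every $Z_k\bmod q_i$. For large $b$, the product of any $R$ of the primes exceeds $2|Z_k|$. The user recovers each $Z_k$ by the Chinese remainder theorem and forms $\sum_k2^{-v_{k+1}}Z_k$.

The download cost is $L'\eta/\rho$. Taking $\eta$ small gives both stated bounds. ∎

## IV. Observations

Table I compares the costs, relative to replication. The first three rows are from [8].

| Scheme | Functions | Threshold | Storage per server | Total download |
|---|---|---|---|---|
| Replication | any | $1$ | $1$ | $1$ |
| MatDot | matrix product | $2p-1$ | $1/p$ | $2p-1$ |
| AMD | matrix product | $p$ | $1$ | $p^2$ |
| Theorem 1 | $\mathcal C^R$ | $R$ | $H_R/R$ | $R$ |
| Theorem 3, $\rho=R/2$ | $\mathcal C^R$ | $R\ge2$ | $2(1+\ln(R/2))/R$ | $2\ln2$ |

*Table I. Costs at high precision. The last row is approached as $\varepsilon\to0$.*

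*Degree two is special.* For $d=2$ and $R=2p-1$, pair the terms $r$ and $R-r$ in (4) and use $t_r+t_{R-r}\ge1$. This gives $\operatorname{cost}(t)\ge1/p$, with equality when all digits lie in layer $p$. So $\sigma(2,2p-1)=1/p$, which is the MatDot tradeoff. Treating digits unequally gains nothing here, in agreement with the negative finding of [8].

Gains begin at degree three. For $d=3$ and $R=7$, the profile $t_r=\min(1,(r-1)^+/4)$ costs $77/240$, below the Lagrange value $1/3$. For $d\ge R$, Lemma 2 shows that the cost stops growing with the degree altogether.

*Scope of the code.* Every $R$ times continuously differentiable function on the cube is a multiple of a member of $\mathcal C^R$. Vector-valued functions are decoded coordinate by coordinate. A function that is smooth only near a compact set of admissible inputs can be multiplied by a smooth cutoff. This covers, for example, the inversion of matrices whose least singular value is bounded below.

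*Smoothness is necessary.* For the class $\mathcal C^m$, a metric entropy count in the style of [18] gives $s^*\ge1/m$ for every $R$. Disjoint bumps of width $\Theta(2^{-b/m})$ produce $2^{\Omega(2^{nb/m})}$ members of $\mathcal C^m$ at pairwise sup distance greater than $(2C+2)2^{-b}$. Each is identified by the answer tables of $R$ fixed servers together with the decoder's table, rounded to $b$ bits. These tables occupy at most $2^{\max(sn,RD)b+o(b)}$ bits. Hence $\max(sn,RD)\ge n/m$, and $D=o(n)$ gives the claim. With only one derivative, replication is optimal.

*Lower-order terms.* The overhead in Theorem 1 grows with $R$ and $N$, and the error constant involves derivatives of $f$ up to order $R$. The results describe the high-precision limit. They do not assert a gain at ordinary machine precision.

## V. A Numerical Example

The code works in any integer base. Take $R=2$, $\nu=4$, $B=100$ and $x=0.31\,41\,59\,26$. Server $i$ stores the three integers $31$, $41$ and $59+26i$ in place of four digits, in line with $H_2/2=3/4$.

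Servers 1 and 2 evaluate $f$ at $0.314185$ and $0.314211$. The user forms

$$\hat f=1.99\,f(0.314185)-0.99\,f(0.314211).$$

Before the answers are rounded, the error is at most

$$\tfrac12(0.99)(1.99)(26\cdot10^{-6})^2\max|f''|<7\cdot10^{-10}\max|f''|,$$

although both arguments differ from $x$ by more than $2\cdot10^{-5}$.

## VI. Conclusion

The power dimension gives smooth computation an analog of MDS codes, at the price of a factor $H_R$ in storage. Under the assumptions of Theorem 1, this factor cannot be improved.

The converse has limits. It concerns codes that serve a whole class of functions, and a particular function may be cheaper. It assumes at least $R$ separately encoding sources, so it does not cover a single encoder that sees the entire input. For $R\le N<2R$, it determines $s^*$ only up to a factor $1+o(1)$ as $R\to\infty$. We also do not know whether the download in Theorem 3 is optimal.

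Finally, a server in Theorem 1 performs a full evaluation of $f$, and a server in Theorem 3 does more. Which smooth functions also admit savings in computation remains open.

## VII. Appendix

We prove Lemma 1. Fix $K$, a scheme, and a large $b$. Restrict each $\mathbf x_j$ to the grid $\Omega=\{0,2^{-b},\ldots,1-2^{-b}\}^K$. Write $F_{S,j}=(F_{ij})_{i\in S}$.

We use only the multilinear forms

$$f_w(\mathbf x)=\sum_{\mathbf k\in[K]^d}w_{\mathbf k}\,x_{1k_1}\cdots x_{dk_d},\qquad w_{\mathbf k}\in[-1,1].$$

They lie in $\mathcal P_d$. After division by a constant independent of $w$, they lie in $\mathcal C^R$. In either case, the scheme computes every $f_w$ with error at most $C2^{-b}$, for some fixed $C\ge1$.

**Lemma 3.** *Let $S_1,\ldots,S_d$ be disjoint sets of servers with $\sum_j|S_j|=R$, and let $A_1,\ldots,A_d\subseteq\Omega$ be nonempty. There are nonnegative integers $m_1+\cdots+m_d=b$ and nonempty subsets $A'_j\subseteq A_j$ such that $F_{S_j,j}$ determines $(\mathbf x_j)^{m_j}$ on $A'_j$, and*

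$$\sum_j\log\frac{|A_j|}{|A'_j|}\le2^dR\log Q_b+O(\log b).$$

*The implied constant depends only on $K,d,C$.*

*Proof. Step 1: short answers force a bias.* Let the $\mathbf x_j$ be independent and uniform on the $A_j$. Independently for each $j$, draw a value of $F_{S_j,j}$, and then draw two conditionally independent copies $\mathbf x_j^0,\mathbf x_j^1$ of $\mathbf x_j$ given that value. Put $\boldsymbol\delta_j=\mathbf x_j^0-\mathbf x_j^1$. The $\boldsymbol\delta_j$ are independent, and their laws do not depend on $w$.

Fix $w$, put $\theta=2^b/C$, and let $Y$ be the answers of the servers in $\bigcup_jS_j$. Since $|\theta(f_w-\hat f)|\le1$, the real part of $\mathbb E\,\mathsf e(\theta(f_w-\hat f))$ is at least $\cos1>1/2$. The estimate $\hat f$ is a function of $Y$, so some value $y$ satisfies

$$\big|\mathbb E\,\mathsf e(\theta f_w)\mathbf 1\{Y=y\}\big|\ge\frac1{2Q_b^R}.$$

Write $\mathbf 1\{Y=y\}=\prod_j\chi_j$, where $\chi_j$ indicates that the servers in $S_j$ answer as in $y$. Conditioned on $(F_{S_j,j})_{j\in[d]}$, the sources remain independent, and $\chi_j$ does not depend on $\mathbf x_j$.

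Apply (1) conditionally, and then apply Jensen's inequality. By multilinearity, the alternating sum in (1) equals $\theta f_w(\boldsymbol\delta_1,\ldots,\boldsymbol\delta_d)$. Therefore

$$(2Q_b^R)^{-2^d}\le\mathbb E\,\mathsf e\big(\theta f_w(\boldsymbol\delta_1,\ldots,\boldsymbol\delta_d)\big).$$

Average over independent uniform $w_{\mathbf k}\in[-1,1]$. Using $|\sin(u)/u|\le\min(1,1/|u|)$, with both sides equal to $1$ at $u=0$, we obtain

$$(2Q_b^R)^{-2^d}\le\mathbb E\prod_{\mathbf k\in[K]^d}\min\Big(1,\frac1{\theta|\delta_{1k_1}\cdots\delta_{dk_d}|}\Big).\tag{9}$$

*Step 2: choosing the depths.* Let $e_{jk}$ be the largest integer in $[0:b]$ with $|\delta_{jk}|\le2^{-e_{jk}}$. If $e_{jk}<b$, then $|\delta_{jk}|>2^{-e_{jk}-1}$. So whenever $\sum_je_{jk_j}<b$, the factor indexed by $\mathbf k$ in (9) is at most

$$2^dC\cdot2^{-(b-\sum_je_{jk_j})}.\tag{10}$$

For a given array $e$, sort each row as $e_{j(1)}\le\cdots\le e_{j(K)}$. Set $e_{j(0)}=0$ and $e_{j(K+1)}=b$. Let $\kappa\in[0:K]$ be the largest index with $\sum_je_{j(\kappa)}<b$. Since $\sum_je_{j(\kappa+1)}\ge b$, we can choose integers

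$$m_j\in[e_{j(\kappa)},e_{j(\kappa+1)}]\quad\text{with}\quad\sum_jm_j=b.$$

Put $G_j=\sum_{k=1}^K(m_j-e_{jk})^+$. Then

$$\sum_jG_j=\sum_{k=1}^{\kappa}\Big(b-\sum_je_{j(k)}\Big).$$

For each $k\in[\kappa]$, apply (10) to the tuple that selects the $k$th smallest entry of every row. These tuples are distinct. Bound all other factors by $1$. The product in (9) is then at most $(2^dC)^K2^{-\sum_jG_j}$.

There are at most $(b+1)^{dK}$ arrays. By (9) and the independence of the $\boldsymbol\delta_j$, some fixed array $e$, with its associated $m_j$ and $G_j$, satisfies

$$\prod_j2^{-G_j}\Pr\big(|\delta_{jk}|\le2^{-e_{jk}}\text{ for all }k\big)\ge\frac{(2Q_b^R)^{-2^d}}{(2^dC)^K(b+1)^{dK}}.\tag{11}$$

*Step 3: choosing the subsets.* For each value of $F_{S_j,j}$, select a most likely value of $(\mathbf x_j)^{m_j}$. Let $A'_j$ consist of the points of $A_j$ that agree with this selection. Then $F_{S_j,j}$ determines $(\mathbf x_j)^{m_j}$ on $A'_j$.

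An interval of length $2\cdot2^{-e_{jk}}$ meets at most $3\cdot2^{(m_j-e_{jk})^+}$ dyadic intervals of length $2^{-m_j}$. So, given $\mathbf x_j^1$, the event in (11) confines $(\mathbf x_j^0)^{m_j}$ to at most $3^K2^{G_j}$ values. By conditional independence, none is more likely than the selected value. Hence

$$\Pr\big(|\delta_{jk}|\le2^{-e_{jk}}\text{ for all }k\big)\le3^K2^{G_j}\frac{|A'_j|}{|A_j|}.$$

Substituting into (11) and taking logarithms proves the lemma. ∎

*Proof of Lemma 1.* Start with $A_j=\Omega$. Apply Lemma 3 in turn to each of the $\binom NRd^R$ choices of $(S_1,\ldots,S_d)$, replacing $A_j$ by $A'_j$ each time. Shrinking a set preserves all determinations obtained earlier. The final sets satisfy

$$\log|A_j|\ge(1-\lambda)Kb,\qquad\lambda=\binom NRd^R\,\frac{2^dR\log Q_b+O(\log b)}{Kb}.$$

From now on, let $\mathbf x_j$ be uniform on the final set $A_j$. Given $(\mathbf x_j)^m$, at most $2^{K(b-m)}$ grid points remain possible. Thus

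$$H\big((\mathbf x_j)^m\big)\ge Km-\lambda Kb.\tag{12}$$

Define $bT_j(S)$ as the largest $m\in[0:b]$ such that $F_{S,j}$ determines $(\mathbf x_j)^m$ on $A_j$. Each $T_j$ is nondecreasing, and (b) holds by construction. By (12),

$$T_j(\emptyset)\le\lambda,\qquad T_j(\{i\})\le\frac{\log M_b}{Kb}+\lambda.\tag{13}$$

Let $h_r$ be the average of $H(F_{S,j})/(Kb)$ over all $j$ and all $S$ of size $r$. If $|S|=R$, then (b) and (13) give $T_j(S)\ge1-(d-1)\lambda$. By (12), it follows that $h_R\ge1-d\lambda$.

Now let $|J|=r+1$ with $r\in[R-1]$. Put $m=b\min_{i\in J}T_j(J\setminus\{i\})$ and $W=(\mathbf x_j)^m$. Each $F_{J\setminus\{i\},j}$ determines $W$. Hence (2) and (12) give

$$\sum_{i\in J}H(F_{J\setminus\{i\},j})-rH(F_{J,j})\ge H(W)\ge Km-\lambda Kb.$$

Averaging over $j$ and $J$, with $\tau_r$ defined as in (c), yields

$$\frac{h_r}r-\frac{h_{r+1}}{r+1}\ge\frac{\tau_r-\lambda}{r(r+1)}.$$

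Summing over $r\in[R-1]$ and using the bound on $h_R$, we get

$$\frac{\log M_b}{Kb}\ge h_1\ge\frac1R+\sum_{r=1}^{R-1}\frac{\tau_r}{r(r+1)}-d\lambda.\tag{14}$$

Finally, let $K\to\infty$ along schemes that achieve $s$. For each $K$, choose $b$ so large that

$$\frac{\log M_b}{Kb}\le s+\frac1K,\qquad\lambda\le\binom NRd^R2^dR\,\frac{D_K}K+\frac1K.$$

Then $\lambda\to0$. Pass to a subsequence along which the finitely many numbers $T_j(S)\in[0,1]$ converge. The limits are nondecreasing in $S$ and satisfy (b). Inequalities (13) and (14) become (a) and (c). ∎
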